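# On the Cost of Making High Quality the Only Equilibrium in Microtask Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Chen and Liu showed that the threat of training makes full quality an equilibrium of microtask crowdsourcing at arbitrarily low cost. We ask what it takes to make it the only equilibrium. We use a one-task version of their model. Rejection costs a worker a fixed stake $R$, the effort cost $c$ is smooth and strongly convex, wrong solutions never coincide, and gold standard tasks are fixed in advance. Let $\Lambda=\sup_{q<1}(c(1)-c(q))/(1-q^2)$. We show that uniqueness requires a fraction $\Lambda/R$ of all solutions to be spent on checking, and that this bound can be approached when $R>2\Lambda$. We then suppose that workers perform only $k$ rounds of reasoning. For quadratic costs and $R\ge c'(1)+c''/k$, the least fraction lies between $(\Lambda+c''/(k+1))/R$ and $(\Lambda+c''/k)/R$. If instead the ratio defining $\Lambda$ has a unique, nondegenerate, interior maximum on $[0,1]$ and $R>2\Lambda$, the least fraction is $\Lambda/R+\Theta(k^{-2/3})$. The lower bounds allow any group sizes, worker classes and acceptance rules.

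## I. Introduction

Requesters of microtasks can rarely afford to verify the solutions they buy. They compare workers with one another, and they mix in gold standard tasks whose solutions are known. Gao, Chen and Liu [1] added a further tool, which is to assign training tasks to a worker whose solution is rejected. They proved that, with enough training, full quality is an equilibrium however small the reward.

That guarantee leaves other equilibria in place. A worker who is judged by agreement gains nothing from effort when his peers are all wrong, and longer training does not change this. Gold tasks remove the bad equilibria, but a solution spent on a gold task checks one worker, while a duplicated solution checks two. This raises a question: how much checking is needed if full quality must be the only outcome?

We measure checking by the *overhead*, the fraction of solutions that are duplicates or answer gold tasks. Lowering the reward does not remove this burden. Let $R$ be the worker's loss from a rejection. For $R>c'(1)$, duplication makes full quality an equilibrium with overhead $c'(1)/(2R)$, and gold makes it dominant with overhead $c'(1)/R$. In the one-task model of Section III, with $R>2\Lambda$, we show that the infimum overhead for uniqueness is $\Lambda/R$, where $c'(1)/2\le\Lambda<c'(1)$.

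Our main results concern how much reasoning the workers must do for this limit to be approached. For quadratic costs, including those simulated in [1], we determine the optimum with $k$ rounds of reasoning to within $O(k^{-2})$. The excess over the limit is asymptotic to $c''/(Rk)$, and all workers can be treated alike. If the ratio defining $\Lambda$ has a unique, nondegenerate, interior maximum, the excess is $\Theta(k^{-2/3})$. In that case no bounded number of worker classes approaches the limit.

Section II discusses earlier work, and Section III gives the model. Section IV proves the basic limits and treats quadratic costs. Section V constructs a mechanism for general costs and proves the $k^{-2/3}$ law. Section VI translates the results into mechanism cost, and Section VII concludes.

## II. Related Work

The closest work in crowdsourcing is by de Alfaro et al. [2], who exclude bad equilibria with a hierarchy in which each worker is checked by a superior. Goel and Faltings [3] also propagate trust from a few gold tasks. In a hierarchy, the highest worker on a shared task is not checked on it. In our model such a scheme therefore needs overhead $c'(1)/R$, which we strictly improve. Gao, Wright and Leyton-Brown [4] show that peer comparison can be useless when workers share a cheap signal. The model of [1] has no such signal.

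It is known that potential functions govern equilibrium selection; see Morris [5], Ui [6], Frankel, Morris and Pauzner [7], and especially Pęski [8], who treats networks. Morris, Oyama and Takahashi [9] apply this principle to information design. Our limit $\Lambda/R$ is an instance of it, optimized over group sizes and acceptance rules. To our knowledge, the matching bounds for finitely many rounds are new.

Several of our tools come from coding theory. These include travelling fronts in spatially coupled systems [10], [11] and chains with sections of unequal size [12]. The proof of Theorem 2 is similar in spirit to the area argument by which Sason and Wiechman [13] bound the number of decoding iterations.

## III. The Model

**Worker Model.** As in [1], a worker chooses the probability $q\in[0,1]$ that his solution is correct, at cost $c(q)$. Correctness is independent across workers. Each task has one correct solution, and wrong solutions never coincide. We assume

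$$c\in C^3[0,1],\qquad c(0)>0,\qquad c'>0,\qquad \sigma:=\min c''>0 .$$

Smoothness and $\sigma>0$ strengthen the assumptions of [1].

An accepted solution earns a reward $r$. A rejected one earns nothing and is followed by $N$ ungraded training tasks, which cost the worker $Nc(0)$. His *stake* is therefore $R=r+Nc(0)$. We study one task per worker and hold $R$ fixed. This differs from the repeated game in [1], where the stake depends on continuation utilities.

Let $\beta(w)$ be the maximizer of $wq-c(q)$ over $[0,1]$. It equals $0$ for $w\le c'(0)$, equals $1$ for $w\ge c'(1)$, and inverts $c'$ in between. Thus $\beta$ is nondecreasing and Lipschitz.

**Mechanism Choice.** The requester publishes a finite set of worker classes and a finite list of task types. A type $e$ is *gold* or *ordinary*. It has a frequency $f_e$ and $M_e\ge1$ seats, each reserved for a specified class and filled by a different worker. We normalize $\sum_e f_eM_e=1$.

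A worker knows his class but not the type of his task. A *profile* $q=(q_\ell)$ gives a quality to each class, and a number also denotes the corresponding constant profile. We write $\mathbb E$ for the average over classes, weighted by their shares of the seats, which we take to be positive. The overhead is

$$\omega=1-\sum_{e\text{ ordinary}}f_e .$$

**Validation Approaches.** On a gold task, the requester sees which solutions are correct. On an ordinary task, she sees only which solutions coincide. In particular, she cannot order a verification after seeing a disagreement. An *acceptance rule* is any randomized function of the type and these observations.

The *match rule* accepts a gold solution exactly when it is correct. It accepts an ordinary solution exactly when it agrees with another one or is the only solution to its task.

**Definition 1 (Depth).** Start with the set $[0,1]$ for every class. In each round, retain the best responses to beliefs under which all other workers use qualities retained in the previous round. A mechanism has *depth at most $k$* if only $q=1$ remains for every class after $k$ rounds. Let $\omega_k$ be the infimum overhead of such mechanisms.

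Every equilibrium survives all rounds, and an equilibrium exists by Brouwer's theorem. Finite depth therefore makes full quality the unique equilibrium.

**Definition 2 (Bottleneck).** Let $H(q)=(c(1)-c(q))/(1-q^2)$, with $H(1)=c'(1)/2$, and let $\Lambda=\max_{[0,1]}H$. A maximizer $q^*$ is a *bottleneck*. The cost is *regular* if the bottleneck is unique, $q^*<1$, and either $q^*=0$ or $c''(q^*)>2\Lambda$.

We will use the function

$$F(q)=\Lambda(1-q^2)-c(1)+c(q)\ \ge 0 .$$

It vanishes exactly at $1$ and at the bottlenecks. An interior bottleneck satisfies $c'(q^*)=2\Lambda q^*$, and a regular cost satisfies $c'(1)<2\Lambda$.

## IV. Basic Limits on the Overhead

### A. The Match Rule

Define the *incentive* $I_\ell(q)$ as $R$ times the probability that a worker of class $\ell$ has a gold task or at least one correct teammate. It is nondecreasing in $q$. Define the nondecreasing sequence of profiles

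$$q^0=0,\qquad q^{t+1}=\beta(I(q^t)).\tag{1}$$

**Proposition 1.** (a) Under any acceptance rule, the best response to $q$ is continuous in $q$ and at most $\beta(I(q))$. The match rule gives equality.

(b) If some acceptance rule gives depth at most $k$, then $q^k=1$. If $q^k=1$, then the match rule gives depth at most $k$.

*Proof.* A worker's acceptance probability is affine in his own quality, with a slope that is polynomial in $q$. On an ordinary task with no correct teammate, the requester's observation does not depend on whether he is correct. Otherwise, being correct raises his acceptance probability by at most one. The slope is thus at most $I_\ell(q)/R$, with equality under the match rule. This proves (a).

The $t$-th iterated best response to $0$ survives $t$ rounds, and by (a) it is at most $q^t$. Under the match rule, induction shows that every quality surviving $t$ rounds is at least $q^t_\ell$. This proves (b). ∎

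### B. A Potential Function

Let $q_i$ denote the quality in seat $i$, and define

$$S(q)=\sum_{e\text{ gold}}f_e\sum_{i\in e}q_i+\sum_{e\text{ ordinary}}f_e\Big[\sum_{i\in e}q_i-1+\prod_{i\in e}(1-q_i)\Big],$$

$$\Phi(q)=RS(q)-\mathbb E\,c(q).$$

Then $S(0)=0$ and $S(1)=\omega$. The derivative of $RS$ in a direction $\delta$ is $\mathbb E[\delta I(q)]$. Let $b$ be the share of seats that belong to gold tasks or to tasks with at least three workers.

**Proposition 2.** (a) For profiles $q\le q'$ and $\delta=q'-q$,

$$R\,(S(q')-S(q))\ge\tfrac12\mathbb E\big[\delta\,(I(q)+I(q'))\big]\ge\mathbb E[\delta I(q)].$$

(b) For a constant profile $p$,

$$S(1)-S(p)\le\omega(1-p^2)-\tfrac13\,b\,p^2(1-p).$$

(c) Every maximizer of $\Phi$ satisfies $q=\beta(I(q))$.

*Proof.* For $\theta\in[0,1]$, each product $\prod_i(1-q_i-\theta\delta_i)$ has a nonnegative second derivative and a nonpositive third derivative. Hence $\mathbb E[\delta I(q+\theta\delta)]$ is nondecreasing and concave in $\theta$. Integration gives (a).

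For (b), consider the contribution of one type to $\omega(1-p^2)-S(1)+S(p)$, per unit of frequency. A gold type of size $M$ contributes $Mp(1-p)$. An ordinary type contributes

$$(M-1)(1-p^2)-M(1-p)+(1-p)^M .$$

This is convex in $M$, vanishes at $M=1,2$, and equals $p^2(1-p)$ at $M=3$. For $M\ge3$ it is therefore at least $(M-2)p^2(1-p)\ge Mp^2(1-p)/3$. Summing proves (b).

For (c), the first-order conditions for $\Phi$ are those of the workers' concave problems under the match rule. ∎

**Theorem 1.** Every mechanism with $\omega<\Lambda/R$ has an equilibrium in which some class chooses a quality below $1$.

*Proof.* Choose $p<1$ with $H(p)>R\omega$. Proposition 2(b) gives $\Phi(p)>\Phi(1)$, so a maximizer $\hat q$ of $\Phi$ differs from $1$. By Propositions 1(a) and 2(c), the best response map sends the box $[0,\hat q]$ continuously into itself. Brouwer's theorem gives an equilibrium in this box. ∎

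### C. Quadratic Costs

If $c$ is quadratic, then $H(q)=c'(0)/(1+q)+\sigma/2$. The bottleneck is $0$, and $\Lambda=c(1)-c(0)$.

**Theorem 2.** For every cost, a mechanism of depth at most $k$ satisfies $R\omega\ge c(1)-c(0)+\sigma/(k+1)$. If $c$ is quadratic and $R\ge c'(1)+\sigma/k$, then

$$\Lambda+\frac{\sigma}{k+1}\ \le\ R\,\omega_k\ \le\ \Lambda+\frac{\sigma}{k},$$

and a mechanism with one class achieves the upper bound.

*Proof.* Put $\delta_t=q^{t+1}-q^t$ and $\delta_{-1}=0$. Since $q^k=1$, we have $\delta_k=0$. In every class with $\delta_t>0$,

$$I(q^t)\ge c'(q^{t+1}),\qquad I(q^{t+1})\ge c'(q^{t+2})\ge c'(q^{t+1})+\sigma\delta_{t+1}.$$

Strong convexity also gives $\delta_tc'(q^{t+1})\ge c(q^{t+1})-c(q^t)+\sigma\delta_t^2/2$. Summing Proposition 2(a) over $t$, we obtain

$$R\omega-(c(1)-c(0))\ge\frac\sigma2\,\mathbb E\sum_{t=0}^{k-1}(\delta_t^2+\delta_t\delta_{t+1})=\frac\sigma4\,\mathbb E\sum_{t=-1}^{k-1}(\delta_t+\delta_{t+1})^2 .$$

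The $k+1$ numbers $\delta_t+\delta_{t+1}$ sum to $2$. By Cauchy–Schwarz, the right side is at least $\sigma/(k+1)$.

For the upper bound, give each worker a gold task with probability $(c'(0)+\sigma/k)/R$ and an ordinary task with one partner with probability $\sigma/R$. Otherwise he works alone. Then $I(q)=c'(q)+\sigma/k$, so $q^t=t/k$ for $t\le k$. Finally, $R\omega=c'(0)+\sigma/k+\sigma/2=\Lambda+\sigma/k$. ∎

## V. Reducing Overhead by Unequal Checking

The mechanism above works because the incentive supplied by a partner is linear in quality, as is the marginal cost. For other costs, we place the classes on a line and let high quality spread along it.

### A. Two Fronts

Let $J(s)=\frac12e^{-|s|}$. Convolution with $J$ inverts $1-d^2/dx^2$ on bounded functions. For $p\in(0,1]$, put

$$\beta_p=\min(\beta,p),\qquad \Lambda(p)=\sup_{q<p}\frac{c(p)-c(q)}{p^2-q^2}.$$

**Proposition 3.** If $D>2\Lambda(p)$, there is a nonincreasing Lipschitz function $w$ with $w=0$ on $[0,\infty)$, $w(-\infty)=Dp>c'(p)$, and $w\le D\,J*\beta_p(w)$.

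*Proof.* Letting $q\uparrow p$ in the definition of $\Lambda(p)$ shows that $Dp>c'(p)$. Let $G(a)=\int_a^{Dp}(D\beta_p(s)-s)\,ds$. Since $\beta_p$ is the derivative of $a\mapsto\max_{q\le p}(aq-c(q))$,

$$G(a)=\tfrac12(a-Dq)^2+D\Big[\tfrac D2(p^2-q^2)-c(p)+c(q)\Big],\qquad q=\beta_p(a).\tag{2}$$

Thus $G>0$ on $[0,Dp)$, and $G(a)=(a-Dp)^2/2$ near $Dp$.

Solve $w'=-\sqrt{2G(w)}$ on $(-\infty,0]$ with $w(0)=0$. Then $w(-\infty)=Dp$ and $w-w''=D\beta_p(w)$. Extending $w$ by zero adds a positive point mass to $w''$, so $w-w''\le D\beta_p(w)$ as distributions. Convolving with $J$ completes the proof. ∎

The second front has no slack. It shows that a tilt $\tau$ in the distribution of partners can be offset, up to $O(\tau^2)$, by a change in the checking rate that is linear in $\tau$.

**Proposition 4.** Let $c$ be regular and $D=2\Lambda$. There are a constant $\kappa$ and bounded Lipschitz functions $u,v$, with $u(-\infty)=D$ and $u(+\infty)=Dq^*$, such that

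$$(D+\kappa\tau)\int J(s)(1+\tau s)\,\beta\big((u+\tau v)(x+s)\big)\,ds=(u+\tau v)(x)+O(\tau^2)\tag{3}$$

uniformly in $x$ as $\tau\to0$.

*Proof.* With $p=1$, equation (2) reads $G(a)=\frac12(a-D\beta(a))^2+DF(\beta(a))$. So $G$ is positive on $(Dq^*,D)$, and $G=G'=0$ at both ends. Regularity makes $G''=1-D\beta'$ positive at both ends.

Let $u$ solve $u'=-\sqrt{2G(u)}$ with values in this interval. Then $u$ has the stated limits and $u=D\,J*\beta(u)$. Write $\varphi=u'$ and $m(a)=\min(D-a,\,a-Dq^*)$. We have

$$|\varphi|=\Theta(m(u)),\qquad \varphi'=G'(u)=O(|\varphi|),\qquad \varphi''=G''(u)\varphi\ \text{ a.e.}$$

Put $f=\kappa\beta(u)+2u'$. Since $\int\beta(u)\varphi<0$, we can choose $\kappa$ so that $\int f\varphi=0$. Integrating from either end gives $\int_{-\infty}^xf\varphi=O(m(u(x)))$. Define $y$ by

$$y(0)=0,\qquad \varphi^2y'=-\int_{-\infty}^xf\varphi .$$

Then $y'=O(1/|\varphi|)$. Changing variables to $a=u(x)$ bounds $|y(x)|$ by a constant times $\big|\int_{u(0)}^{u(x)}m(a)^{-2}da\big|$, which is $O(1/|\varphi(x)|)$.

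Hence $v=\varphi y$ and $v'$ are bounded. Differentiation gives $-v''+G''(u)v=f$ almost everywhere, so

$$v=J*\big(D\beta'(u)v+\kappa\beta(u)+2u'\big).\tag{4}$$

Now write $\beta(u+\tau v)=\beta(u)+\tau\beta'(u)v+e$. The error $e$ is $O(\tau^2)$, except where $u$ is within $O(|\tau|)$ of a corner of $\beta$, and there it is $O(|\tau|)$. Neither corner is an endpoint of the range of $u$, so the exceptional set has length $O(|\tau|)$. Thus $e$ contributes $O(\tau^2)$ to (3).

Finally, $2(J*J)'(s)=-sJ(s)$ gives $D\int sJ(s)\beta(u(x+s))\,ds=2(J*u')(x)$. The coefficient of $\tau$ on the left of (3) is therefore the right side of (4). ∎

### B. A Tapered Mechanism

We let the classes grow in size along the first half of the line and shrink along the second. The first half needs extra checking, and the second half repays it to first order.

**Theorem 3.** Let $R>2\Lambda$.

(a) For every cost, $\omega_k\to\Lambda/R$ as $k\to\infty$.

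(b) For a regular cost, $\omega_k\le\Lambda/R+O(k^{-2/3})$, with a constant depending on $c$ and $R$.

*Proof.* For (a), take any $D\in(2\Lambda,R)$ and $\kappa=0$. For (b), take $D=2\Lambda$ and $\kappa,u,v$ from Proposition 4. We will fix a large $K\ge2R$, then a large $L_0$, and then let $L\to\infty$. We use a continuum of classes until the last step.

*Step 1: The assignment.* Classes are the points of $Z=[-L+L_0,\,L-L_0]$. Put

$$\psi(z)=L^2-z^2,\qquad \tau(z)=\frac1{L+z}-\frac1{L-z},\qquad \varepsilon(z)=\frac1{L-|z|},$$

and $A(z)=D+\kappa\tau(z)$. Then $|\tau|\le\varepsilon$, $1/\psi\le\varepsilon^2$ and $1/L\le\varepsilon\le1/L_0$. For $z,z+s\in Z$,

$$\frac{\psi(z+s)}{\psi(z)}=1+\tau(z)s-\frac{s^2}{\psi(z)},\qquad |\tau(z+s)-\tau(z)|\le2|s|(1+|s|)\,\varepsilon(z)^2.\tag{5}$$

Give the classes a density proportional to $\psi^2/A$. A worker of class $z$ shares an ordinary task with one worker of class $z+s\in Z$ with probability density

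$$\frac{A(z)}R\,J(s)\,\frac{\psi(z+s)}{\psi(z)} .$$

The joint density of a pair $(z,z')$ is proportional to $J(z-z')\psi(z)\psi(z')$. It is symmetric, so the pairing is consistent. The worker receives a gold task with probability $g(z)/R$, where

$$g(z)=K\varepsilon(z)^2+A(z)\int_{z+s\notin Z}J(s)\,|1+\tau(z)s|\,ds .$$

Otherwise he works alone. For large $L_0$, we have $D/2\le A\le R$. The pair and gold probabilities then sum to at most $D/R+O(1/L_0)$, which is bounded away from $1$.

*Step 2: The overhead.* Since $\tau$ is odd, Jensen's inequality gives $\int_Z\psi^2/A\ge D^{-1}\int_Z\psi^2$. Also,

$$\iint_{Z^2}J(z-z')\psi(z)\psi(z')\le\int_Z\psi^2 .$$

The share of paired seats is therefore at most $D/R$, and half of these seats are overhead.

Next, $\int_Z\psi^2=\Theta(L^5)$ and $\int_Z\psi^2\varepsilon^2=O(L^3)$. At distance $a$ from the boundary of $Z$, the second term of $g$ is $O(e^{-a/2})$ and $\psi\le2L(L_0+a)$. Hence $\mathbb Eg=O(L^{-2})$, and

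$$R\omega\le D/2+O(L^{-2}).\tag{6}$$

It remains to show that (1) reaches $1$ in $O(L^3)$ rounds. By (5) and $\int s^2J=2$, any profile $q$ and any extension $\tilde q:\mathbb R\to[0,1]$ of it satisfy

$$I_z(q)\ge A(z)\int J(s)(1+\tau(z)s)\,\tilde q(z+s)\,ds+(K-2R)\,\varepsilon(z)^2.\tag{7}$$

*Step 3: Reaching any level $p$ with $2\Lambda(p)<D$.* Choose $D'\in(2\Lambda(p),D)$, and let $w$ be the front of Proposition 3 for $D'$. If $q^t\ge\beta_p(w(\cdot-x))$, then (7) gives

$$I_z(q^t)\ge(D/D')\,w(z-x)-O(1/L_0).$$

For large $L_0$, this is at least $w(z-x-L^{-2})$ wherever the latter exceeds $c'(0)$. Thus $q^{t+1}\ge\beta_p(w(\cdot-x-L^{-2}))$. Starting from $x=-L$, every class reaches $p$ in $O(L^3)$ rounds.

For (a), take $p=1$ and go to Step 6. Steps 4 and 5 concern (b).

*Step 4: Moving the second front.* Let $W_x(z)=u(z-x)+\tau(z)v(z-x)$. We apply (7) to $\beta(W_x)$. By (5), replacing $\tau(z+s)$ with $\tau(z)$ in this profile changes the integral by $O(\varepsilon(z)^2)$. We use the same replacement to define the extension outside $Z$. Equation (3) then yields

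$$I_z(\beta(W_x))\ge W_x(z)+(K-C)\,\varepsilon(z)^2,\tag{8}$$

where $C$ does not depend on $K$, $L_0$, $L$ or $x$.

Choose $K\ge C+1+\|u'\|_\infty+\|v'\|_\infty$. Then $q^t\ge\beta(W_x)$ implies $q^{t+1}\ge\beta(W_{x+L^{-2}})$. Since $D>c'(1)$, we have $\beta(W_{2L})=1$ for large $L_0$ and $L$. So once (1) reaches $\beta(W_{-2L})$, it reaches $1$ in $O(L^3)$ further rounds.

*Step 5: Starting the second front.* Write $W=W_{-2L}$. It is uniformly close to $Dq^*$ for large $L_0$ and $L$. If $q^*=0$, then $\beta(W)=0$ and there is nothing to prove.

Otherwise $\beta'(Dq^*)=1/c''(q^*)<1/D$. Choose $\theta_0>0$ so that $\beta$ has a Lipschitz constant below $1/D$ within distance $2\theta_0$ of $Dq^*$. We may assume $|W-Dq^*|\le\theta_0/2$.

For $p<q^*$ close to $q^*$, regularity gives $F'(p)<0$ and $F(q)>F(p)$ for all $q<p$. Hence $\Lambda(p)<\Lambda$. Fix such a $p$ with $c'(p)\ge Dq^*-\theta_0/2$. By Step 3, the sequence reaches $p\ge\beta(W-\theta_0)$.

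Each class is paired with probability at most $D/R+O(1/L_0)$. So, for large $L_0$ and $0\le\theta\le\theta_0$, inequality (8) gives

$$I(\beta(W-\theta))\ge I(\beta(W))-\theta\ge W-\theta+L^{-2}.$$

The sequence therefore reaches $\beta(W)$ in $O(L^2)$ more rounds.

*Step 6: Finitely many classes.* We now have $q^k=1$ for some $k=O(L^3)$. Round $q^1(z),\dots,q^k(z)$ down to multiples of $1/n$, and merge the points that have the same rounded sequence. Rounding lowers incentives by at most $R/n$, and merging averages them.

In each class, turn a further fraction $1/n$ of the seats from solitary tasks into gold tasks. This is possible for large $n$, and it restores the loss. By induction, sequence (1) for the merged mechanism dominates the rounded sequence. The match rule thus gives depth at most $k$, with extra overhead $1/n$.

Let $n\to\infty$. Taking $L=\Theta(k^{1/3})$ in (6) proves (b). Letting $L\to\infty$ and then $D\downarrow2\Lambda$ proves (a), in view of Theorem 1. ∎

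### C. A Matching Lower Bound

With an interior bottleneck, no mechanism converges faster. We show that a nearly optimal mechanism must check its classes at nearly equal rates. Few workers can then be in transition at once, and they must move in small steps.

**Theorem 4.** Let $c$ be regular with $q^*>0$, and let $R>2\Lambda$. A mechanism of finite depth with $R\omega\le\Lambda+\eta$ has depth $\Omega(\eta^{-3/2})$ and $\Omega(\eta^{-1/2})$ classes. Consequently,

$$\omega_k=\Lambda/R+\Theta(k^{-2/3}).$$

The constants depend only on $c$ and $R$.

*Proof.* We may assume that $\eta>0$ is small. Let $k$ be the depth, and put $V(q)=\Phi(1)-\Phi(q)$. Every fixed point of $\beta\circ I$ dominates $q^k=1$, so Proposition 2(c) gives $V\ge0$. By Proposition 2(b),

$$0\le V(q^*)\le\eta-\tfrac13Rb\,(q^*)^2(1-q^*).$$

Thus $V(q^*)\le\eta$ and $b=O(\eta)$.

*Step 1: Checking rates are nearly equal.* Ordinary pairs contribute $\sum f_eq_iq_j$ to $S$. All other types together contribute a nondecreasing function with values in $[0,b]$. Let $d_\ell$ be $R$ times the probability that class $\ell$ sits in an ordinary pair, and put $h=d-2\Lambda$. For any function $a$ of the class,

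$$R\sum_{\text{ordinary pairs}}f_e\,(a_i+a_j)=\mathbb E[da].\tag{9}$$

Since $h$ is bounded and $q^*$ is interior, $q^*+\theta h$ is a profile for a small constant $\theta>0$. Using (9), the bound $h_ih_j\ge-(h_i^2+h_j^2)/2$, and $c'(q^*)=2\Lambda q^*$, we get

$$\Phi(q^*+\theta h)-\Phi(q^*)\ge\Big(\theta q^*-\tfrac12\theta^2(R+\max c'')\Big)\mathbb Eh^2-Rb .$$

The left side is at most $V(q^*)\le\eta$. Hence $\mathbb Eh^2=O(\eta)$. Now (9) and $q_iq_j\le(q_i^2+q_j^2)/2$ give, for every profile $q$,

$$V(q)\ge\mathbb E\big[\tfrac12d(1-q^2)-c(1)+c(q)\big]\ge\mathbb EF(q)-O(\sqrt\eta).\tag{10}$$

*Step 2: Moves are small.* Define

$$p^0=q^*,\qquad p^{t+1}=\max\big(p^t,\beta(I(p^t))\big),\qquad \delta_t=p^{t+1}-p^t .$$

By induction $p^t\ge q^t$, so $p^k=1$. Wherever $\delta_t>0$, the value $p^{t+1}$ maximizes the $\sigma$-strongly concave function $q\mapsto I(p^t)q-c(q)$. Proposition 2(a) therefore gives

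$$V(p^t)-V(p^{t+1})\ge\mathbb E\big[\delta_tI(p^t)-c(p^{t+1})+c(p^t)\big]\ge\tfrac\sigma2\,\mathbb E\delta_t^2 .$$

Thus $\sum_t\mathbb E\delta_t^2\le2\eta/\sigma$. Applying Proposition 2(a) and concavity to a partial move also shows that $V\le\eta$ on each segment from $p^t$ to $p^{t+1}$. By (10), $\mathbb EF=O(\sqrt\eta)$ along this whole path.

*Step 3: Few workers are in transition.* Fix an interval $B=[a,a+2s]\subset(q^*,1)$ with $s>0$. The function $F$ has a positive minimum on $B$. So at each point of the path, the classes with quality in $B$ hold a share $O(\sqrt\eta)$ of the seats. Every class crosses $B$, so each class has share $O(\sqrt\eta)$. This proves the bound on the number of classes.

Let $\rho$ equal $0$ below $a+s$, equal $1$ above $a+2s$, and be linear between. For $\delta\ge0$,

$$\rho(p+\delta)-\rho(p)\le\frac\delta s\,\mathbf 1_{\{p\in B\}}+\frac{\delta^2}{s^2},$$

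because a move from below $a$ changes $\rho$ only if $\delta>s$. Summing over $t$, averaging, and applying Cauchy–Schwarz, we obtain

$$1\le\frac1s\Big(\sum_{t<k}\mathbb E\mathbf 1_{\{p^t\in B\}}\Big)^{1/2}\Big(\sum_{t<k}\mathbb E\delta_t^2\Big)^{1/2}+O(\eta)=O\big(\sqrt{k\,\eta^{3/2}}\big)+O(\eta).$$

Hence $k=\Omega(\eta^{-3/2})$. Theorem 3(b) supplies the matching upper bound. ∎

## VI. Mechanism Cost and Examples

By Theorem 1, uniqueness with overhead $\omega$ requires a training length

$$N\ge\frac{\Lambda/\omega-r}{c(0)} .$$

By Theorem 3, strict inequality suffices when $\omega\le1/2$.

Now consider mechanisms that accept every solution when all are correct. We do not charge for gold answers, since workers do not communicate and one gold task can be reused. The cost per ordinary task is then $r/(1-\omega)$. Without training $R=r$, so uniqueness costs at least $r^2/(r-\Lambda)\ge4\Lambda$. Theorem 3 approaches this bound as $r\downarrow2\Lambda$, so the infimum is exactly $4\Lambda$.

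The simulations in [1] use $c(q)=(q+\lambda)^2/(1+\lambda)^2$. Here $\Lambda=(1+2\lambda)/(1+\lambda)^2$ and $\sigma=2/(1+\lambda)^2$. By Theorem 2, the least cost at depth $k$ without training lies between $4(\Lambda+\sigma/(k+1))$ and $4(\Lambda+\sigma/k)$. The upper bound uses $r=2(\Lambda+\sigma/k)$.

The consensus mechanism of [1] costs $3c'(1)=6/(1+\lambda)$, and it also has an equilibrium in which nobody makes an effort. For $\lambda<1$ and $k>4/(1-\lambda)$, our mechanism is cheaper and has full quality as its only equilibrium.

An example for Theorem 4 is

$$c(q)=1+q^2+\tfrac1{40}(1-q)(1+6q)(2q-1)^2 .$$

Here $c'(0)=1/40$, $c''\ge0.3$ and $\Lambda=1$. The unique bottleneck is $q^*=1/2$, with $c''(q^*)=2.4>2\Lambda$. The hypotheses persist under small $C^3$ perturbations, so the exponent $2/3$ holds on an open set of costs.

## VII. Conclusions

In a one-task version of the model of [1] with $R>2\Lambda$, the infimum overhead that makes full quality the only equilibrium is $\Lambda/R$. With $k$ rounds of reasoning, the excess is asymptotic to $c''/(Rk)$ for quadratic costs. It is $\Theta(k^{-2/3})$ for regular costs with an interior bottleneck.

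For nonquadratic regular costs with bottleneck $0$, we have shown only that the order of the excess lies between $k^{-1}$ and $k^{-2/3}$. That gap remains open, as does the repeated game in which the stake depends on the equilibrium.
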